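# Rate-Optimal Split Selection for Segmented Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies segmented linear regression (SLR) with axis-aligned segments when the split variables, the split levels and their number are all unknown. Zheng and Chen stated that, for conditionally uncorrelated regressors, maximizing a conditional Kendall's $\tau$ criterion consistently selects one genuine split. We show that this fails already for a single jump, and we prove a stronger conclusion for a new criterion. The new method recovers all genuine splits, allows dependent regressors, and needs no moments of the errors. In finite samples it locates a jump of size $\kappa$ within $O_P\{1/(n\kappa^2)\}$, the rate of an oracle that knows the rest of the model. With $p$ regressors it suffices that $n\kappa^2\Delta\gtrsim Kp\log(np)$. Here $\Delta$ is the spacing of the split, and $K$ counts only the segments met by one hyperplane parallel to it. Lower bounds show that the rate is optimal, and that the condition is needed for this rate up to the logarithm. Changes in slope and sparse leaf models are also covered.

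## 1 Introduction

An SLR model divides the feature space into boxes and uses a separate linear function on each. Its interpretation rests on the splits, that is, on the variables and levels at which the linear function changes. An accurate predictor need not reveal them, since it may contain many redundant splits.

Zheng and Chen [1] proposed to select a split by the rank correlation between the regressors and the least squares residuals. Their main theorem (Theorem 2.1 of [1]) asserts that the selected split approaches the set of genuine splits. It concerns one split, gives no rate, and assumes conditionally uncorrelated regressors with a median symmetry. We give a counterexample to that theorem and replace it by a finite-sample theorem for all splits. The method has three components.

**Split Selection Algorithm** On a slab containing no split of $X_j$, the regression function is affine along almost every line parallel to the $j$-th axis, whatever the other splits are. Our criterion measures how far a pilot predictor is from having this property. The shortest intervals on which it is large isolate the genuine splits.

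**Split Level Refinement** The pilot is extrapolated into each selected interval from both sides, and the level is estimated by comparing absolute residuals. The resulting error bound contains no logarithmic factor and involves neither the dimension nor the number of segments.

**Leaf Modeling and Ensemble Pilot** The pilot is a weighted ensemble of linear models on boxes, trained on the signs of its residuals. Its error is controlled on each box separately. This is why the required signal depends on a cross-section of the partition and not on the whole partition.

### 1.1 Related Work

For one known split variable, the $n^{-1}$ rate is classical [2, 3], and [4] treated one threshold with high-dimensional regressors. The least squares estimator with several given threshold variables was studied in [5]. Yan and Chen [6] obtained the $n^{-1}$ rate and limit laws for two possibly oblique hyperplanes, with fixed dimension, fixed jumps and eighth moments. The $n^{-1/3}$ rate for changes in slope appears in [7, 8]. In our result the split variables are unknown, and the dimension, the number of splits and the jump sizes may vary with $n$.

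For general axis-aligned partitions, most guarantees concern prediction error [9, 10, 11, 12]. The closest finite-sample result on structure that we know is that of Madrid Padilla, Yu and Rinaldo [13], for piecewise constant signals on a lattice with Gaussian noise. Their signal condition and their general error bound both carry a factor at least as large as the total number of segments. They remove it from the error bound under extra regularity, and ask whether it can be removed from the signal condition. Section 5 compares the two conditions.

Several of our tools are borrowed. The line restrictions of the pilot are the individual conditional expectation curves of [14]. Selecting the shortest significant intervals and then refining locally follows the change-point literature [15, 16, 17]. The pilot aggregates specialists [18] that run online ridge regression [19]. Chatterjee and Goswami [20] showed that such aggregation has local risk bounds on a lattice with sub-Gaussian noise. We adapt it to random designs and median-zero errors through a quadratic surrogate loss, as in [21]. The lower bounds use the standard two-prior method [22]. Our contribution is the recovery theorem, its lower bounds and the counterexample.

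## 2 Segmented Linear Regression Models

This section sets up the model and states the main results. The algorithms follow in Sections 3 and 4, and all proofs are in the supplements.

### 2.1 Framework

Let $D_1,\dots,D_{L_0}$ be boxes (products of intervals) that partition $[0,1]^p$. They need not come from a tree. The model is

$$Y=m(X)+\varepsilon,\qquad m(x)=\sum_{l=1}^{L_0}(\alpha_l+x'\beta_l)\,\mathbb 1(x\in D_l).\tag{1}$$

We observe $4n$ independent copies of $(X,Y)$, with $n\ge3$, and divide them into Parts 1–4 of size $n$.

Fix a variable $j$. Write $x=(t,z)$ and $X=(T,Z)$, where $T=X_j$. For $a\in(0,1)$, let $m^-(\cdot,z)$ and $m^+(\cdot,z)$ be the affine functions that agree with $m(\cdot,z)$ just to the left and just to the right of $a$. Write

$$m^+(t,z)-m^-(t,z)=h_0(z)+(t-a)h_1(z),\qquad \kappa^2=\mathrm Eh_0(Z)^2,\quad\lambda^2=\mathrm Eh_1(Z)^2 .$$

The level $a$ is *genuine* if $\kappa+\lambda>0$. Let $\mathcal S_j$ be the set of genuine levels and $\mathcal S=\{(j,a):a\in\mathcal S_j\}$. When $X$ has a positive density, $(j,a)\in\mathcal S$ means that $\{x_j=a\}$ contains a face between segments with different coefficients. So $\mathcal S$ is the target of [1].

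The *spacing* $\Delta$ of a genuine level is its distance to the nearest other point of $\mathcal S_j\cup\{0,1\}$. Its *energy* at distance $r$ is

$$V(r)=\kappa^2r+\lambda^2r^3 .$$

All of $\kappa,\lambda,\Delta,V$ depend on the split. An open interval is *split-free* if it contains no point of $\mathcal S_j$.

We make the following assumptions, with a constant $A\ge1$.

**Assumption 2.1** $|m(X)|\le A$ almost surely.

**Assumption 2.2** The function $\psi(u|x)=\mathrm E\{\operatorname{sgn}(u-\varepsilon)\mid X=x\}$ satisfies $|\psi(u|x)|\le A|u|$ and $\operatorname{sgn}(u)\psi(u|x)\ge\min(|u|,1)/A$ for all $u$ and $x$.

**Assumption 2.3** The conditional density of $T$ given $Z$ lies between $1/A$ and $A$ on $[0,1]$.

**Assumption 2.4** Every hyperplane $\{x_j=t\}$ meets at most $K$ segments. Each segment restricts at most $d-1$ coordinates other than $j$, and each $\beta_l$ has at most $s$ nonzero entries, where $1\le d,s\le p$. Also $L_0\le n$ and $\|(\alpha_l,\beta_l)\|_2\le n$.

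Assumption 2.2 holds for some $A$ if the errors have conditional median zero and conditional densities that are uniformly bounded, and uniformly bounded below near zero. The errors may be skewed, heteroscedastic or Cauchy.

Assumption 2.3 places no restriction on the law of $Z$, which may be discrete or collinear. It holds for every $j$ if changing one coordinate changes the log-density of $X$ by at most $\log A$. Any nondegenerate Gaussian design satisfies it for some $A$ after restriction to a bounded box and rescaling.

In Assumption 2.4 one can always take $K=L_0$ and $d=s=p$.

### 2.2 Statistical Analysis of Criterion Functions

Let $\hat e$ be the least squares residuals from $n$ observations, and let $\hat\tau$ be the usual sample Kendall's $\tau$. The split $(\hat j,\hat a)$ of [1] maximizes

$$\mathcal T(j,a)=\sum_{k=1}^p\big\{|\hat\tau(X_k,\hat e\mid X_j\le a)|+|\hat\tau(X_k,\hat e\mid X_j>a)|\big\}$$

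over observed levels that leave at least $N_{\min}$ observations on each side.

**Proposition 2.1** *Fix $p\ge1$. Let $X$ be uniform on $[0,1]^p$ and $Y=\mathbb 1(X_1>0.1)+\varepsilon$, with independent $\varepsilon\sim N(0,1)$. There is $\delta>0$ such that, for any $2\le N_{\min}\le n/20$,*

$$\mathrm P(\hat j=1,\ |\hat a-0.1|\le\delta)\to0 .$$

This model satisfies the conditions of Theorem 2.1 of [1]. (Their identifiability condition (2) has to be read for distinct variables, since no model satisfies it for nested events on one variable.) For $p=1$ their transformed criterion equals $\mathcal T$, so their Theorem 2.2 fails as well. The proof in [1] treats Kendall's $\tau$ of a mixture as the mixture of the $\tau$'s, which omits the pairs that straddle a split.

We therefore use another criterion. For an interval $I$ and a function $h$, put

$$\|h\|_I^2=\mathrm E\int_Ih(t,Z)^2\,dt,\qquad\bar{\mathcal C}_h(I)=\|h-\Pi_Ih\|_I .$$

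Here $\Pi_Ih(\cdot,z)$ is the $L^2(I)$ projection of $h(\cdot,z)$ on the affine functions of $t$, regarded as a function on the whole line.

**Lemma 2.1** *(i) If $I$ is split-free, then $\bar{\mathcal C}_m(I)=0$.*

*(ii) If $a\in\mathcal S_j$ and $0<r\le\Delta$, then $\bar{\mathcal C}_m\big((a-r,a+r)\big)^2=\kappa^2r/8+\lambda^2r^3/24$.*

*(iii) $\bar{\mathcal C}_h(I)$ is nondecreasing in $I$, and $|\bar{\mathcal C}_h(I)-\bar{\mathcal C}_m(I)|\le\|h-m\|_I$.*

The lemma involves no correlation condition, because $z$ is held fixed while $t$ moves. Given a pilot predictor $g$ built from Parts 1 and 2, our criterion is the sample version over Part 3:

$$\mathcal C(I)=\Big\{\frac1n\sum_{i\in\text{Part 3}}\int_I(g-\Pi_Ig)^2\big(t,Z(i)\big)\,dt\Big\}^{1/2}.\tag{2}$$

Algorithm 1 selects intervals by $\mathcal C$, Algorithm 2 estimates a level in each, and Algorithm 3 builds $g$. The pilot has a full version, for which we set $\chi=1$, and a faster dyadic version, for which $\chi=(2\lceil\log_2(2n+1)\rceil)^d$.

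**Theorem 2.1** *Let Assumptions 2.1–2.4 hold for variable $j$, and run Algorithms 1–3 with*

$$\gamma^2=4000A^5\chi\,\frac{K(d+s)\log(np)}n .\tag{3}$$

*There are constants $C,c>0$ depending only on $A$, and an event determined by Parts 1–3 with probability at least $1-3(np)^{-3}$, on which the following hold.*

*(i) The selected intervals are disjoint, and each contains a point of $\mathcal S_j$. In particular, none is selected if $X_j$ is not a split variable.*

*(ii) Every $a\in\mathcal S_j$ with $V(\Delta)\ge C\gamma^2$ lies in a selected interval that contains no other point of $\mathcal S_j$.*

*(iii) For each such $a$, the estimate $\hat a$ from that interval satisfies*

$$\mathrm P\big(|\hat a-a|\ge r\mid\text{Parts 1–3}\big)\le3\exp\{-cn(\kappa^2r+\lambda^2r^3)\}$$

*for every $r>0$ with $(\kappa^2+\lambda^2r^2)\Delta\ge C\gamma^2$.*

Part (i) needs no signal or spacing condition. Parts (ii) and (iii) hold for each strong split, however weak the others are. A union bound covers all $p$ variables.

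In particular, for the full pilot and a constant $C'$ depending only on $A$,

$$n\kappa^2\Delta\ge C'K(d+s)\log(np)\quad\Longrightarrow\quad|\hat a-a|\le\frac{\log(3/\delta)}{c\,n\kappa^2}\tag{4}$$

with probability at least $1-\delta-3(np)^{-3}$, for every $\delta\in(0,1)$.

The threshold (3) uses upper bounds on $A,K,d,s$. For a fixed model, which is the setting of [1], no such knowledge is needed.

**Corollary 2.1** *Fix a model (1) that satisfies Assumptions 2.1–2.3 for every $j$ and some unknown $A$. Use the dyadic pilot with $d=s=p$ and with $\log n$ in place of $A$, and take $\gamma=n^{-1/3}$. With probability tending to one, exactly $|\mathcal S_j|$ levels are returned for every $j$. When they are matched in increasing order, $\hat a-a=O_P(n^{-1})$ if $\kappa>0$, and $\hat a-a=O_P(n^{-1/3})$ if $\kappa=0$.*

The next theorem addresses both sides of (4). Estimators may use all $4n$ observations.

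**Theorem 2.2** *Let $\varepsilon\sim N(0,1)$ be independent of $X$.*

*(i) Take any model satisfying Assumption 2.3, any $a\in\mathcal S_j$, and $0<r<\Delta$ with $V(r)\le1/(8An)$. Move the split to $a+r$ by replacing $m$ with $m^-$ on $\{a<t\le a+r\}$. Under one of these two models, any given estimator of the level errs by at least $r/2$ with probability at least $1/4$.*

*(ii) Let $1\le s\le p-2$, $0<\kappa\le1$, $\Delta\le1/4$ and $Ks\le n\Delta$. Consider the models that satisfy Assumptions 2.1–2.4 with $j=1$ and $A=d=2$, and have one genuine level on $X_1$, with jump size $\kappa$ and spacing at least $\Delta$. Under one of them, any given estimator errs by at least $r^*/2$ with probability at least $1/4$, where*

$$r^*=\min\Big\{\Delta,\ \frac1{96\,n\kappa^2}\max\Big(1,\frac{Ks}{n\kappa^2\Delta}\Big)\Big\}.$$

By (i), the scale $V(r)\asymp1/n$ in Theorem 2.1 cannot be improved, even with the rest of the model known. By (ii), the rate $1/(n\kappa^2)$ is unattainable when $1\ll n\kappa^2\Delta\ll Ks$. Hence the condition in (4) is optimal up to the logarithm whenever $d=O(s)$. This includes dense leaf models and trees of bounded depth.

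## 3 Split Structure Learning

We first isolate the splits in short intervals and then estimate their levels. A *grid interval* is an open interval with endpoints in $\{0,1/n,\dots,1\}$. We write $[y]_b$ for $y$ clipped to $[-b,b]$.

### 3.1 Initial Splits by Interval Scanning

---
**Algorithm 1** Split Selection for Variable $j$

**Input:** Pilot $g$, Part 3, threshold $\gamma$.
**Output:** Disjoint selected intervals.

1. List the grid intervals with $\mathcal C(I)>2\gamma$ by increasing length, breaking ties from left to right.
2. Go through the list, selecting an interval if it is disjoint from all those already selected.

---

### 3.2 Local Refinement of Split Levels

The lengths of the selected intervals depend on the pilot error. The next step removes this dependence, provided that the two extrapolations are accurate relative to the difference between $m^-$ and $m^+$.

---
**Algorithm 2** Refinement in a Selected Interval

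**Input:** Selected interval $I=(u,v)$, pilot $g$, Parts 3 and 4, threshold $\gamma$.
**Output:** Level $\hat a$.

1. Among grid intervals with $\mathcal C\le2\gamma$, let $I^-$ be the longest that ends at $u$, and $I^+$ the longest that starts at $v$. If either does not exist, return $(u+v)/2$.
2. Put $g^\pm=\Pi_{I^\pm}g$. For $i$ in Part 4, put
$$\xi_i=\big[\,|Y(i)-g^-(X(i))|-|Y(i)-g^+(X(i))|\,\big]_1 .$$
3. Return a minimizer over $b\in I$ of $\sum_i\xi_i\mathbb 1\{u<T(i)\le b\}$.

---

These two algorithms work with any sufficiently accurate predictor.

**Proposition 3.1** *Let Assumptions 2.1–2.3 hold. Let $g$ be a fixed function with $|g|\le G$, where $G\ge A$ and $n\gamma^2\ge G^2$. Suppose that*

$$\|g-m\|_I\le\gamma\quad\text{for every split-free }I.\tag{5}$$

*Then (i)–(iii) of Theorem 2.1 hold on an event determined by Part 3 with probability at least $1-2n^2\exp(-n\gamma^2/G^2)$. The constants $C$ and $c$ depend only on $A$.*

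Condition (5) holds if $A\,\mathrm E\{g(X)-m(X)\}^2\le\gamma^2$. Thus a prediction guarantee for any bounded learner becomes a guarantee for its refined splits.

## 4 Leaf Modeling and Ensemble Pilot

### 4.1 Ridge Regression on Boxes

In each coordinate, the values observed in Part 1 cut $[0,1]$ into at most $2n+1$ ordered pieces, namely the values themselves and the gaps between them. The *full* dictionary contains every union of consecutive pieces. For the *dyadic* dictionary, put $q=\lceil\log_2(2n+1)\rceil$, number the pieces within $\{0,\dots,2^q-1\}$, and keep only the dyadic blocks of indices. Every union of consecutive pieces is a union of at most $2q$ dyadic blocks.

A *dictionary box* restricts at most $d$ coordinates, each to a dictionary interval. An *expert* is a pair $(B,\Sigma)$, where $B$ is a dictionary box and $\Sigma$ is a set of $s$ coordinates. It is *awake* at $x$ if $x\in B$. The whole cube is a dictionary box, so some expert is always awake.

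### 4.2 Weighted Aggregation

---
**Algorithm 3** Ensemble Pilot

**Input:** Parts 1 and 2, and $A,d,s$.
**Output:** Predictor $g$.

1. Put $R=3A^2$ and $\eta=1/(8R^2)$. Give every expert weight 1.
2. For $i=1,\dots,n$ in Part 2:
   - Each expert $(B,\Sigma)$ regresses the earlier pseudo-responses with $X(k)\in B$ on $(1,X_\Sigma(k))$, minimizing the residual sum of squares plus $n^{-2}\|\theta\|_2^2$. Let $f_{i,B,\Sigma}$ be the fitted function clipped to $[-R,R]$.
   - Let $f_i(x)$ be the weighted average of $f_{i,B,\Sigma}(x)$ over the experts awake at $x$. Put $g_i=[f_i]_A$.
   - Form the pseudo-response $\tilde Y_i=g_i(X(i))+2A^2\operatorname{sgn}\{Y(i)-g_i(X(i))\}$.
   - Multiply the weight of each expert awake at $X(i)$ by
   $$\exp\big[\eta\{\tilde Y_i-f_i(X(i))\}^2-\eta\{\tilde Y_i-f_{i,B,\Sigma}(X(i))\}^2\big].$$
3. Return $g=n^{-1}\sum_ig_i$.

---

**Proposition 4.1** *Under Assumptions 2.1–2.4, the pilot satisfies $|g|\le A$. With probability at least $1-2(np)^{-3}$, it satisfies (5) with $\gamma$ given by (3).*

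To assess the computation, let $W$ be the largest number of experts awake at a point. Then $W\le\binom ps\{p(2n+1)^2\}^d$ for the full dictionary, and $W\le\binom ps\{p(q+1)\}^d$ for the dyadic one. Along an axis-parallel line, $g$ is piecewise affine with $O(n^2W)$ pieces. Hence (2) and $g^\pm$ can be computed exactly from the cumulative integrals of $g$, $tg$ and $g^2$ on $2n$ lines.

The total cost is $n^3W$ arithmetic operations, up to factors polynomial in $p$ and $\log n$. It is polynomial in $n$ and $p$ for dense leaves and bounded $d$, whatever $L_0$ is. In Corollary 2.1 it is $n^3$ times a power of $\log n$.

## 5 Examples

Both examples use the full pilot and assume the conditions of Theorem 2.1.

**One split variable.** If all segments are slabs in $X_j$, then $K=1$ for that variable. Condition (4) becomes $n\kappa^2\Delta\gtrsim s\log(np)$, for any number of levels.

**A regular grid.** Let $m$ be constant on each of $L_0=k^p$ equal cubes, with neighboring values at least $\kappa$ apart. Then $K=k^{p-1}$ and $\Delta=1/k$ for every variable. Condition (4) becomes

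$$\kappa^2\,(n/L_0)\gtrsim p\log(np),$$

so for fixed $p$ a logarithmic amount of signal per segment suffices. For $n$ lattice points and unit noise variance, condition (13) of [13] requires at least $\kappa^2(n/L_0)\gtrsim L_0\log n$. The extra factor $L_0$ is therefore unnecessary for recovering the splits of such grids under random design. This does not settle the question of [13] for general lattice partitions.

## 6 Conclusion

The consistency claim for the Kendall's $\tau$ criterion does not hold. A criterion based on linearity along coordinate lines recovers all splits, and locates jumps at the oracle rate under a nearly optimal signal condition.

Our assumptions are not nested with those of [1]. We drop uncorrelatedness, symmetry and moments, but require bounded regressors and the density-type bounds in Assumptions 2.2 and 2.3. The signal condition is shown to be sharp only for locating jumps at the oracle rate. We do not claim sharpness for detection alone or for pure changes in slope. The constants are not optimized, and we have not evaluated the method numerically.

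# Supplementary Materials

The proofs in Supplements 2 and 3 use only Lemma 2.1 from Section 2.

## 1 Supplements for Section 2

### 1.1 Supplements for Proposition 2.1

*Proof.* We have $\operatorname{Cov}(X_1,Y)=0.045$ and $\operatorname{Var}(X_1)=1/12$. So the fitted slope $\hat\beta$ converges in probability to $\beta=(0.54,0,\dots,0)'$.

Put $e=Y-0.54X_1$. Replacing $\hat e$ by $e$ changes the sign of a pair only if $|e(i)-e(i')|\le\|\hat\beta-\beta\|_1$. Since $e$ is continuous, the fraction of such pairs tends to zero in probability. By the law of large numbers for U-statistics, $\mathcal T(1,a)$ converges in probability to its population value $\bar{\mathcal T}(a)$ for each $a\in(0,1)$. Only $k=1$ contributes to the limit, because the other regressors are independent of $(X_1,e)$.

Take two independent observations, ordered by $X_1$. Let $u$ be the conditional mean of $e$ at the larger one minus that at the smaller one. Their expected concordance sign is $\operatorname{erf}(u/2)$, and $|\operatorname{erf}(u/2)|\le|u|/\sqrt\pi$.

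At $a=0.1$, within each child $|u|$ is $0.54$ times the distance between the two points. The mean distance is one third of the child's length. Hence

$$\bar{\mathcal T}(0.1)\le\frac{0.54\,(0.1+0.9)}{3\sqrt\pi}<0.11 .$$

At $a=0.2$, a pair in the left child straddles $0.1$ with probability $1/2$, and then $u\ge0.892$. Otherwise $u\ge-0.054$. The inequality $\operatorname{erf}(y)\ge2(y-y^3/3)/\sqrt\pi$ gives $\operatorname{erf}(0.446)>0.46$. Hence

$$\bar{\mathcal T}(0.2)\ge(0.46-0.031)/2>0.21 .$$

Moving the level by at most $\delta$ from $0.1$ or $0.2$ adds or removes a fraction $O(\delta)+o_P(1)$ of the pairs in each child. It therefore changes $\mathcal T$ by $O(\delta)+o_P(1)$, uniformly.

For small $\delta$, with probability tending to one, $\mathcal T(1,a)<0.15$ whenever $|a-0.1|\le\delta$, while some admissible observed level near $0.2$ has $\mathcal T>0.17$. ∎

### 1.2 Supplements for Lemma 2.1

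*Proof.* (i) The breakpoints of $m(\cdot,z)$ lie in a finite set that does not depend on $z$. At a point of this set that is not genuine, $m^-(\cdot,Z)=m^+(\cdot,Z)$ almost surely. So on a split-free interval, $m(\cdot,Z)$ is almost surely affine apart from finitely many points.

(ii) Put $u=t-a$. For almost every $|u|<r$, almost surely,

$$m=\tfrac12(m^++m^-)+\tfrac12h_0\operatorname{sgn}(u)+\tfrac12h_1|u| .$$

After projection on the affine functions, the residuals of $\operatorname{sgn}(u)$ and $|u|$ are $\operatorname{sgn}(u)-3u/(2r)$ and $|u|-r/2$. One is odd and the other even, so they are orthogonal. Their squared norms are $r/2$ and $r^3/6$. Taking expectations gives the formula.

(iii) $\bar{\mathcal C}_h(I)$ is the $\|\cdot\|_I$-distance from $h$ to the linear space of functions that are affine in $t$. Both claims follow. ∎

### 1.3 Supplements for Theorem 2.1 and Corollary 2.1

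*Proof of Theorem 2.1.* By Proposition 4.1, condition (5) fails with probability at most $2(np)^{-3}$. Condition on Parts 1 and 2, and apply Proposition 3.1 with $G=A$. Since $n\gamma^2/A^2\ge4000\log(np)$, its exceptional probability is at most $(np)^{-3}$. ∎

*Proof of Corollary 2.1.* The assumptions remain true when $A$ is increased. For large $n$, Proposition 4.1 therefore applies with $\log n$ in place of $A$ and with $K=L_0$. It bounds the pilot error by $n^{-1/2}$ times a power of $\log n$, which is eventually below $\gamma=n^{-1/3}$.

Apply Proposition 3.1 to every $j$, with the true $A$ and $G=\log n$. The exceptional probabilities tend to zero. Eventually $V(\Delta)\ge C\gamma^2$ for every split, so (i) and (ii) give a bijection between selected intervals and genuine levels.

In (iii), take $r=M/n$ if $\kappa>0$ and $r=Mn^{-1/3}$ if $\kappa=0$. These choices are allowed for large $M$ and $n$. The bounds are at most $3\exp(-c\kappa^2M)$ and $3\exp(-c\lambda^2M^3)$, respectively. ∎

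### 1.4 Supplements for Theorem 2.2

*Proof.* Suppose two laws of the sample have split levels $r$ apart and Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two probabilities of an error of at least $r/2$ then sum to at least $1/2$. The same holds for two mixtures of models, if the level is constant within each mixture. So it suffices to bound the divergences.

(i) The divergence is

$$2n\,\mathrm E\big[(m^+-m^-)^2(X)\,\mathbb 1(a<T\le a+r)\big]\le4AnV(r)\le1/2 .$$

(ii) Put $N=4n$, $r=r^*$ and $D=Ks$. Let $T$ be uniform on $[0,1]$. Independently, let $Z$ be uniform on $D$ atoms indexed by $l\le K$ and $k\le s$. At atom $(l,k)$, set $x_2=l/K$, $x_{k+2}=1$, and the remaining coordinates of $z$ to zero.

Let $m=0$ on $\{t\le a\}$. Cut $\{t>a\}$ into $K$ boxes along $x_2$, with the $l$-th containing $x_2=l/K$. On the $l$-th box put $m=\kappa\sum_k\omega_{lk}x_{k+2}$, where the $\omega_{lk}$ are independent uniform signs. Let $P_0$ and $P_1$ be the resulting mixtures for $a=1-\Delta$ and $a=1-\Delta-r$. All these models belong to the stated class.

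Convexity of the divergence gives a first bound, $\mathrm{KL}(P_1\|P_0)\le2nr\kappa^2$.

For a second bound, condition on the design, so that both mixtures factor over the atoms. At one atom, let $\nu_1$ and $\nu_2$ count the observations with $T$ in $(1-\Delta-r,1-\Delta]$ and in $(1-\Delta,1]$. Let $S_1$ and $S_2$ be $\kappa$ times the corresponding sums of responses, and put $b_i=\kappa^2\nu_i$. The likelihood ratio for this atom is

$$e^{-b_1/2}\frac{\cosh(S_1+S_2)}{\cosh S_2}=e^{-b_1/2}(\cosh S_1+\sinh S_1\tanh S_2).$$

Under $P_0$, $S_1\sim N(0,b_1)$ is independent of $S_2$, and

$$\mathrm E\tanh^2S_2\le\min(1,\mathrm ES_2^2)=\min(1,b_2+b_2^2)\le2b_2 .$$

The second moment of the ratio is $\cosh b_1+\sinh b_1\,\mathrm E\tanh^2S_2$. By Jensen's inequality, the divergence at this atom is at most the logarithm of that moment, and hence at most

$$\log\cosh b_1+\log(1+2b_2\tanh b_1)\le b_1^2/2+2b_1b_2 .$$

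The multinomial counts satisfy $\mathrm E\nu_1^2\le Nr/D+(Nr/D)^2$ and $\mathrm E\nu_1\nu_2\le N^2r\Delta/D^2$. Summing over the atoms and using $r\le\Delta$ and $D\le N\Delta$,

$$\mathrm{KL}(P_1\|P_0)\le\kappa^4\Big(\frac{Nr}2+\frac{N^2r^2}{2D}+\frac{2N^2r\Delta}D\Big)\le\frac{48\,n^2\kappa^4r\Delta}{D}.$$

By the definition of $r^*$, one of the two bounds is at most $1/2$. ∎

## 2 Supplements for Section 3

*Proof of Proposition 3.1.* All constants below depend only on $A$.

**Step 1: no false selections.** The variable $\mathcal C(I)^2/G^2$ is an average of $n$ independent variables in $[0,1]$ with mean $\mu=\bar{\mathcal C}_g(I)^2/G^2$. By Theorem 1 of [23], the probability that such an average reaches a value $y$, on either side of $\mu$, is at most $\exp\{-n\,\mathrm{kl}(y,\mu)\}$. Here $\mathrm{kl}$ is the Bernoulli divergence, which is at least $(\sqrt y-\sqrt\mu)^2$.

There are at most $n^2$ grid intervals. So with probability at least $1-2n^2\exp(-n\gamma^2/G^2)$,

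$$|\mathcal C(I)-\bar{\mathcal C}_g(I)|\le\gamma\quad\text{for every grid interval }I.\tag{S1}$$

We work on this event. By (5) and Lemma 2.1, every split-free grid interval has $\mathcal C(I)\le2\gamma$. This proves (i).

**Step 2: detection.** Let $a\in\mathcal S_j$ satisfy $V(\Delta)\ge C\gamma^2$, and put $H=m^+-m^-$. Almost surely, $m^-(\cdot,Z)$ is bounded by $A$ on $[a-\Delta,a]$, and $m^+(\cdot,Z)$ is bounded by $A$ on $[a,a+\Delta]$. Thus $|h_0|\le2A$ and $|h_1|\le4A/\Delta$. It follows that

$$|H|\le6A\ \text{ for }|t-a|\le\Delta,\qquad V(r)\le20A^2r\ \text{ for }r\le\Delta.\tag{S2}$$

Define $w$ by $V(w)=600\gamma^2$, and take $C\ge600(16A)^3$. Since $V(\Delta/k)\ge V(\Delta)/k^3$ for $k\ge1$, we have $w\le\Delta/(16A)$. By (S2) and $n\gamma^2\ge A^2$, we also have $w\ge1/n$.

Let $I_0$ be the smallest grid interval containing $(a-w,a+w)$. It lies in $(a-2w,a+2w)$, and its parts on either side of $a$ are split-free. So $\|g-m\|_{I_0}\le\sqrt2\gamma$. By Lemma 2.1 and (S1),

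$$\mathcal C(I_0)\ge\sqrt{V(w)/24}-\sqrt2\gamma-\gamma=(4-\sqrt2)\gamma>2\gamma .$$

Algorithm 1 therefore selects an interval $I=(u,v)$ of length at most $4w$ that meets $I_0$. This interval lies within distance $6w<\Delta$ of $a$, and by (i) it contains a genuine level. That level can only be $a$. This proves (ii).

**Step 3: extrapolation.** Let $u_0$ be the smallest grid point that is at least $a-\Delta$. The interval $U=(u_0,u)$ is split-free and has length $|U|\ge\Delta-5w\ge\Delta/2$. By Step 1, $I^-$ exists and contains $U$. By (S1), $\|g-g^-\|_{I^-}\le3\gamma$. Together with (5), this gives $\|g^--m^-\|_U\le4\gamma$.

Let $t_U$ be the midpoint of $U$. Expanding an affine function $f$ in an orthonormal basis on $U$ and applying Cauchy–Schwarz gives

$$f(t)^2\le\frac1{|U|}\Big\{1+\frac{12(t-t_U)^2}{|U|^2}\Big\}\int_Uf^2 .$$

For $t\in I$ we have $|t-t_U|\le|U|/2+4w\le|U|$. Hence $\mathrm E(g^--m^-)^2(t,Z)\le416\gamma^2/\Delta$. The same argument applies on the right. So $\zeta=|g^--m^-|+|g^+-m^+|$ satisfies

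$$\mathrm E\,\zeta(t,Z)^2\le1664\gamma^2/\Delta\qquad(t\in I).\tag{S3}$$

**Step 4: the mean of a score.** From now on, condition on Part 3. Let $\xi$ be the score of a new observation. We claim that, for almost every $x$ with $a<t<v$,

$$\mathrm E(\xi\mid X=x)\ge c_1H^2-C_1\zeta^2,\qquad c_1=\frac1{72A^3},\quad C_1=25A+16c_1.\tag{S4}$$

Here $m=m^+$. Put $y_\pm=g^\pm-m^+$, so that

$$|y_-+H|+|y_+|=\zeta,\qquad \xi=\big[\,|\varepsilon-y_-|-|\varepsilon-y_+|\,\big]_1 .$$

Move $y_-$ and $y_+$ symmetrically toward their midpoint until they are at most 1 apart, and call the results $y'_-$ and $y'_+$. Then $\xi=|\varepsilon-y'_-|-|\varepsilon-y'_+|$. By Fubini's theorem,

$$\mathrm E(\xi\mid X=x)=-\int_{y'_-}^{y'_+}\psi(y|x)\,dy .$$

Suppose first that $\zeta\ge|H|/4$. The range of integration lies in $[-5\zeta,5\zeta]$ and has length at most $5\zeta$. The integral is thus at most $25A\zeta^2$ in absolute value. Since $H^2\le16\zeta^2$, (S4) follows.

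Suppose next that $\zeta<|H|/4$. Assumption 2.2 is invariant under reflection of $\varepsilon$, so we may take $H>0$. The range of integration has length at least $\min(3H/4,1)$, and its midpoint is at most $-3H/8$. By Assumption 2.2 and $H\le6A$, its lower half contributes at least

$$\frac1{2A}\min(3H/4,1)\min(3H/8,1)\ge\frac{H^2}{72A^3}.$$

Since $y'_+\le\zeta$, the upper half contributes at least $-A\zeta^2/2$. This proves (S4).

We also have $|\xi|\le\min(1,|H|+\zeta)$. Put $\vartheta=c_1/4$. The inequality $1-e^{-y}\ge y-y^2$, valid for $|y|\le1$, and (S4) give

$$\mathrm E(1-e^{-\vartheta\xi}\mid X=x)\ge c_2H^2-C_2\zeta^2,\qquad c_2=c_1^2/8 .$$

Furthermore,

$$\mathrm E\int_a^{a+r}H^2\,dt=\mathrm E\big(h_0^2r+h_0h_1r^2+h_1^2r^3/3\big)\ge V(r)/16,$$

because $x^2+xy+y^2/3\ge(x^2+y^2)/16$ for all real $x,y$.

For $0\le r\le r_1:=v-a$, define

$$\phi(r)=\mathrm E\big[(1-e^{-\vartheta\xi})\mathbb 1(a<T\le a+r)\big].$$

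By Assumption 2.3 and (S3),

$$\phi(r)\ge\frac{c_2}{16A}V(r)-1664AC_2\frac{\gamma^2r}\Delta .$$

Fix $r_0$ with $(\kappa^2+\lambda^2r_0^2)\Delta\ge C\gamma^2$. Then $\gamma^2r/\Delta\le V(r)/C$ for all $r\ge r_0$. If $C$ is large enough, it follows that

$$\phi(r)\ge c_3V(r)\quad\text{for }r_0\le r\le r_1,\qquad c_3=\frac{c_2}{32A}.\tag{S5}$$

**Step 5: the tail bound.** We bound the probability that $\hat a\ge a+r_0$. We may assume $r_0<r_1$, since otherwise this event is empty.

Put $F(r)=\mathrm P(a<T\le a+r)$, and note that $F(r)\le\mathrm P(T\in I)\le4Aw\le1/4$. For $i$ in Part 4, define

$$M_i(r)=\begin{cases}e^{-\vartheta\xi_i},&a<T(i)\le a+r,\\[2pt]1+\phi(r)/\{1-F(r)\},&\text{otherwise.}\end{cases}$$

Each $M_i(r)$ has mean one, and $M_i(r_1)\ge0$ by (S5).

Let $\mathcal F_{i,r}$ reveal observation $i$ if $a<T(i)\le a+r$, and otherwise reveal only that this event failed. Then $M_i(r)=\mathrm E\{M_i(r_1)\mid\mathcal F_{i,r}\}$. Indeed, the two sides agree on the event, are constant on its complement, and have the same mean. By independence, $M(r)=\prod_iM_i(r)$ is a nonnegative martingale with mean one.

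By Hoeffding's inequality, at most $n/2$ observations of Part 4 have $T(i)\in I$, except with probability $e^{-n/8}$. Suppose that this holds and that $\hat a=a+r$ with $r\ge r_0$. Since $\hat a$ is a minimizer and $a\in I$,

$$\sum_i\xi_i\mathbb 1\{a<T(i)\le a+r\}\le0 .$$

Using $0\le\phi(r)\le1$ and (S5), we obtain

$$M(r)\ge\{1+\phi(r)\}^{n/2}\ge e^{n\phi(r)/4}\ge\exp\{c_3nV(r_0)/4\}.$$

By Doob's maximal inequality, $M$ reaches this value with probability at most $\exp\{-c_3nV(r_0)/4\}$.

The left side is symmetric, with $-\xi$ in place of $\xi$ and the roles of $g^-$ and $g^+$ exchanged. Hence

$$\mathrm P(|\hat a-a|\ge r_0)\le2\exp\{-c_3nV(r_0)/4\}+e^{-n/8}.$$

The probability is zero if $r_0\ge4w$. Otherwise $V(r_0)\le20A^2$ by (S2). So (iii) holds with $c=\min\{c_3/4,\,1/(160A^2)\}$. ∎

## 3 Supplements for Section 4

*Proof of Proposition 4.1.* The bound $|g|\le A$ is immediate. Put $\Lambda=(d+s)\log(np)$. The number of experts is at most $p^d(2n+1)^{2d}p^s\le e^{4\Lambda}$.

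Call a dictionary box $B$ *pure* if, for some $l$, $m(X)=\alpha_l+X'\beta_l$ almost surely on $\{X\in B\}$. In Steps 1 and 2 we condition on Part 1. Write $P_X$ for the law of $X$, and put

$$r_i=\{\tilde Y_i-f_i(X(i))\}^2-\{\tilde Y_i-m(X(i))\}^2 .$$

**Step 1: regret on a pure box.** This step consists of the standard arguments of [18, 19].

All pseudo-responses and expert predictions lie in $[-R,R]$. On this range, $f\mapsto\exp\{-\eta(y-f)^2\}$ is concave. By Jensen's inequality, the total weight never increases. Every weight therefore stays below $e^{4\Lambda}$, which means that for each expert

$$\eta\sum_{i:X(i)\in B}\Big[\{\tilde Y_i-f_i(X(i))\}^2-\{\tilde Y_i-f_{i,B,\Sigma}(X(i))\}^2\Big]\le4\Lambda.\tag{S6}$$

Let $B$ be pure with coefficients $(\alpha_l,\beta_l)$, and let $\Sigma$ contain the support of $\beta_l$. Consider only the rounds with $X(i)\in B$. Let $x_i=(1,X_\Sigma(i))$, let $\hat\theta_i$ be the ridge estimate before round $i$, and put

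$$Q_i=n^{-2}\mathrm{Id}+\sum_{k<i}x_kx_k',\qquad q_i=x_i'Q_i^{-1}x_i .$$

Completing the square shows that round $i$ increases the minimum of the ridge objective by $(\tilde Y_i-x_i'\hat\theta_i)^2/(1+q_i)$. The clipped loss is at most the unclipped loss, and also at most $4R^2$. Since $q_i/(1+q_i)\le\log(1+q_i)$,

$$\{\tilde Y_i-f_{i,B,\Sigma}(X(i))\}^2\le\frac{(\tilde Y_i-x_i'\hat\theta_i)^2}{1+q_i}+4R^2\log(1+q_i).$$

The first terms sum to the final minimum of the ridge objective. Evaluating that objective at the true coefficients bounds it by $\sum_i\{\tilde Y_i-m(X(i))\}^2+1$.

For the second terms, the matrix determinant lemma, the arithmetic-geometric mean inequality and $\|x_i\|_2^2\le s+1$ give

$$\sum_i\log(1+q_i)=\log\det\Big(\mathrm{Id}+n^2\sum_ix_ix_i'\Big)\le(s+1)\log(1+n^3).$$

Finally, $\eta+\tfrac12(s+1)\log(1+n^3)\le2\Lambda$. Adding (S6), we get, almost surely,

$$\eta\sum_{i=1}^nr_i\,\mathbb 1\{X(i)\in B\}\le6\Lambda.\tag{S7}$$

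**Step 2: from regret to risk.** Condition on the earlier rounds and on $X(i)=x$. Put $\delta=f_i(x)-m(x)$ and $v=g_i(x)-m(x)$. Since $|m(x)|\le A$, the number $v$ lies between $0$ and $\delta$, and $|v|\le2A$. We have

$$r_i=\delta^2-2\delta\{\tilde Y_i-m(x)\},\qquad\mathrm E\tilde Y_i-m(x)=v-2A^2\psi(v|x).$$

By Assumption 2.2, the last expression is zero or has the sign opposite to $v$. Hence $\mathrm Er_i\ge\delta^2$.

The variable $r_i$ ranges over an interval of length $8A^2|\delta|$. Hoeffding's lemma and $8\eta A^4=1/9$ give

$$\mathrm Ee^{-\eta r_i}\le\exp(-\eta\delta^2+8\eta^2A^4\delta^2)\le e^{-\eta v^2/2}\le1-\eta v^2/4 .$$

Integrating over $x$ shows that

$$\exp\Big[\sum_{i\le k}\Big\{\frac\eta4\int_B(g_i-m)^2\,dP_X-\eta r_i\mathbb 1\{X(i)\in B\}\Big\}\Big],\qquad k=0,\dots,n,$$

is a supermartingale starting at one. By Markov's inequality and a union bound, its final value is at most $e^{7\Lambda}$ for every dictionary box, except with probability $e^{-3\Lambda}\le(np)^{-3}$.

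On this event, (S7) and Jensen's inequality show that every pure box satisfies

$$\int_B(g-m)^2\,dP_X\le\frac{52\Lambda}{\eta n}=\frac{3744A^4\Lambda}n.\tag{S8}$$

**Step 3: covering a split-free slab.** Each genuine level is the upper endpoint, in coordinate $j$, of some segment, and so is $1$. Hence there are at most $L_0$ maximal split-free intervals.

Fix one of them, $J$, and choose $t_0\in J$ that is not an endpoint of any segment. The segments meeting $\{x_j=t_0\}$ partition the $z$-space into at most $K$ boxes $E_l$. For almost every $z\in E_l$, the function $m(\cdot,z)$ is affine on $J$, up to finitely many points, and agrees near $t_0$ with the linear function of $D_l$.

Thus $m(X)=\alpha_l+X'\beta_l$ almost surely on $J\times E_l$. This box restricts at most $d$ coordinates.

For each restricted side $U$ of such a box, in coordinate $k$, let $U^\circ$ be the closed interval spanned by the Part 1 values in $U$. It is empty if there are none. With $\rho=6\log(np)/n$, we claim that

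$$P_X(x_k\in U\setminus U^\circ)\le2\rho\tag{S9}$$

except with probability $2e^{-n\rho}$.

This is trivial if $U$ has mass at most $2\rho$. Otherwise, let $b$ be the smallest number with $\mathrm P(X_k\in U,\,X_k\le b)\ge\rho$. The set $U\cap[0,b]$ receives a Part 1 value except with probability $e^{-n\rho}$. When it does, the part of $U$ to the left of $U^\circ$ lies in $[0,b)$ and has mass at most $\rho$. The right end is treated in the same way, which proves the claim.

There are at most $L_0^2p\le n^2p$ sides in total. So (S9) holds for all of them, except with probability $2n^2p(np)^{-6}\le(np)^{-3}$.

Replacing each restricted side $U$ by $U^\circ$ turns $J\times E_l$ into a sub-box. This sub-box is a union of at most $\chi$ pure dictionary boxes, and the remainder has mass at most $2d\rho$. By (S8) and $|g-m|\le2A$,

$$\int_{\{t\in J\}}(g-m)^2\,dP_X\le K\Big(\frac{3744A^4\chi\Lambda}n+8A^2d\rho\Big)\le\frac{4000A^4\chi K\Lambda}n .$$

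By Assumption 2.3, $\|g-m\|_J^2$ is at most $A$ times this quantity, which equals $\gamma^2$. Every split-free interval lies in some $J$, so (5) follows. ∎
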